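\documentclass[reqno, 10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title[]{Restarts as exact minimization: a short proof\\ of the rate for exponentially increasing stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a positive-definite quadratic form. Cl\'ement and Steinerberger run gradient descent with stepsizes $\tau e^{rk}$, reset $k$ whenever the gradient grows, and express the convergence rate as $r \rightarrow 0$ through Spence's function. We give a short, self-contained proof. It rests on the observation that the gradient norm is unimodal along any increasing stepsize schedule, so that the restart rule detects its global minimum. The length of a cycle and the progress made in it can then be read off from the minimum of one explicit function. This gives the formulas of Cl\'ement and Steinerberger whenever they are true, in particular for all condition numbers at least $3$, and corrects them in the remaining cases. The exceptional set of $r$ is explicit and exponentially small.
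\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{Introduction}
Let $f(v) = \frac12 \langle v, Qv \rangle$, where $Q \in \mathbb{R}^{d \times d}$ is symmetric and positive-definite. A gradient step of size $\tau e^{rk}$ multiplies the component belonging to an eigenvalue $\lambda$ by $1 - \tau \lambda e^{rk}$. As $k$ increases, each component first shrinks and then grows. Cl\'ement and Steinerberger \cite{CS} proposed returning to $k=0$ at the first increase of $\|\nabla f\|$.

The first increase of a sequence is an awkward quantity, since an arbitrarily small perturbation can move it anywhere. The location of a global minimum is much easier to handle: it suffices to compare with one well-chosen term. Our proof starts from the fact that, for this algorithm, the first increase always comes directly after the global minimum.

\subsection{Algorithm}
Algorithm 1 of \cite{CS} is a succession of \emph{cycles}. A cycle starting at $y_0$ follows the sequence
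$$ y_{k+1} = y_k - \tau e^{rk} g_k, \qquad g_k = \nabla f(y_k),$$
up to the first $N \geq 1$ with $\|y_{N+1} - y_N\| > e^r \|y_N - y_{N-1}\|$. Equivalently,
$$ N = \min \left\{ k \geq 1 : \|g_k\| > \|g_{k-1}\| \right\}.$$
The points $y_1, \dots, y_N$ are kept and the next cycle starts at $y_N$. The first cycle starts at $x_0$, and the points that are kept form the sequence $x_1, x_2, \dots$. We continue to write $g_k$ for $k > N$, although the algorithm never computes these vectors.

\subsection{Main Result}
Let $x_0 \neq 0$. An eigenspace orthogonal to $x_0$ is orthogonal to all iterates. As in \cite[\S 3]{CS} we discard such eigenspaces, and $\lambda_{\min}$ and $\lambda_{\max}$ denote the extreme eigenvalues that remain. We write
$$ a = \tau \lambda_{\min}, \qquad b = \tau \lambda_{\max}, \qquad \Phi(y) = - \int_0^y \frac{\log|1-z|}{z} \, dz.$$

\begin{thm}[Main Result]
Let $0 < \tau < 1/\lambda_{\max}$. If $a<b$, then
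$$ \Phi(b) - \Phi(b e^x) = \Phi(a) - \Phi(a e^x)$$
has exactly one solution $x>0$; if $a=b$, put $x=0$. Set
$$ T = \max\left\{ x, \log \frac{2}{b} \right\} \qquad \mbox{and} \qquad c = \frac{\Phi(b e^T) - \Phi(b)}{T}.$$
Then $c>0$, and there is a set $E$, with $|E \cap (0,\rho)| = \mathcal{O}(e^{-1/\sqrt{\rho}})$ as $\rho \rightarrow 0$, such that the following holds as $r \rightarrow 0$ outside $E$. Every cycle has length $(1+o(1)) \, T/r$ and, for all sufficiently large $n$,
$$ \frac1n \log \|x_n\| = -(1+o(1)) \, c \qquad \mbox{and} \qquad \frac{\#\{\mbox{restarts up to step } n\}}{n} = (1+o(1)) \frac{r}{T}.$$
\end{thm}

\textbf{Comments.}
\begin{enumerate}
\item If $b e^x \geq 2$, then $T=x$ and $c = (\Phi(ae^x) - \Phi(a))/x$, and this is the main theorem of \cite{CS}. It is stated there without the condition $be^x \geq 2$, but the Corollary below shows that it is false when the condition fails.
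\item The quantifiers are as follows. For each $\varepsilon>0$ there is $r_0 = r_0(Q,x_0,\tau,\varepsilon)$ such that, for each $r \in (0,r_0) \setminus E$, the terms $o(1)$ are at most $\varepsilon$ in absolute value once $n$ is large enough (depending on $r$).
\item The statement in \cite{CS} has $f(v) = \langle v, Qv \rangle$. Its proof and its constants refer to $\frac12 \langle v, Qv \rangle$, which is the normalization used here.
\end{enumerate}

\subsection{Comparison to the original argument}
The argument in \cite{CS} follows all components through a cycle in order to decide when the growth of one outweighs the decay of the others. Here that analysis is replaced by the single inequality
$$ \|g_{N-1}\| \leq \|g_{\lfloor T/r \rfloor}\|,$$
which comes from Cauchy--Schwarz and convexity (Lemma \ref{lem:restart}). It yields the length of the cycle and the decay at the same time. The minimality of $\|g_{N-1}\|$ also shows that errors do not accumulate over infinitely many cycles, a point that \cite{CS} treats informally.

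Two ideas are taken from \cite{CS}: approximating the products by Spence's function, and noting that the approximation is largest at an extreme eigenvalue. Both are proved from scratch in Lemmas \ref{lem:product} and \ref{lem:shape}. The exact range of the original formulas is the following.

\begin{corollary}[Range of the original formulas]
Let $a<b$. The rate $(\Phi(ae^x) - \Phi(a))/x$ and the density $r/x$ are correct if $be^x \geq 2$, and both are too large if $be^x<2$. The first case occurs whenever $\lambda_{\max} \geq 3 \lambda_{\min}$, the second whenever $1/a - 1/b \leq 1/2$.
\end{corollary}

\subsection{Related results}
The algorithm and the formulas in the case $T=x$ are due to Cl\'ement and Steinerberger \cite{CS}; we know of no other proof. Exponentially increasing stepsizes without restarts were studied by Ho, Ren, Sanghavi, Sarkar and Ward \cite{Ho}, who describe the initial decay and later divergence. That the two extreme eigenvalues govern a gradient method is a classical theme, see Akaike \cite{Akaike} and Pronzato--Wynn--Zhigljavsky \cite{PWZ}; for rates determined by a distribution of stepsizes see Pronzato--Zhigljavsky \cite{PZ}. The gradient norm of a smooth convex function is known to be monotone for stepsizes in the stable range, see for example \cite[Theorem 3]{BSZ}. The Cauchy--Schwarz step in Lemma \ref{lem:restart} is the log-convexity of $k \mapsto \|B^k v\|$ for symmetric $B$, familiar from the power method. We have not seen the lemma itself stated, though it may well be folklore.

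\section{The Restart Lemma and two computations}

\subsection{Restarts}
The gradients satisfy $g_{k+1} = (I - h_k Q) g_k$ with $h_k = \tau e^{rk}$. The first lemma uses only that $Q$ is symmetric and that $0 < h_0 \leq h_1 \leq \dots$.

\begin{lemma}[Restart Lemma] \label{lem:restart}
If $\|g_k\| > \|g_{k-1}\|$, then $\|g_{k+1}\| > \|g_k\|$. Consequently, a cycle of length $N$ satisfies
$$ \|g_{N-1}\| = \min_{k \geq 0} \|g_k\|.$$
\end{lemma}

\begin{proof}
The function $p(h) = \|(I - hQ) g_k\|$ is convex. Since $Q$ is symmetric,
$$ \|g_k\|^2 = \langle g_{k-1}, (I - h_{k-1} Q) g_k \rangle \leq \|g_{k-1}\| \, p(h_{k-1}).$$
Thus $p(h_{k-1}) > \|g_k\| = p(0)$, and convexity gives $\|g_{k+1}\| = p(h_k) > p(0)$.
\end{proof}

\subsection{Products}
We restrict $Q$ to the span of the nonzero projections of $x_0$ onto its eigenspaces, which contains all iterates. The eigenvalues are now simple. Let $S \subset [a,b]$ be the spectrum of $\tau Q$, and let $g(q)$, $q \in S$, be the coordinates of a vector $g$ in an orthonormal eigenbasis. No coordinate of $\nabla f(x_0)$ vanishes, and
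$$ g_{k+1}(q) = (1 - q e^{rk}) \, g_k(q).$$
Put $\eta = e^{-1/\sqrt{r}}$ and define the exceptional set by
$$ E = \left\{ 0 < r < 1 : |1 - q e^{rk}| < \eta \mbox{ for some } q \in S \mbox{ and some integer } k \geq 0 \right\}.$$
For $r \in (0,1) \setminus E$, no coordinate ever vanishes. All coordinates grow once $ae^{rk}>2$, so every cycle ends and $rN \leq \log(2/a) + 2r \leq L := \log(2/a) + 2$. Note that
\begin{equation} \label{eq:factor}
\eta \leq |1 - qe^{rk}| \leq e^L \qquad \mbox{for } q \in S, \quad 0 \leq rk \leq L.
\end{equation}
Finally, let
$$ F_q(t) = \int_0^t \log|1 - qe^s| \, ds = \Phi(q) - \Phi(qe^t).$$

\begin{lemma} \label{lem:product}
We have $|E \cap (0,\rho)| = \mathcal{O}(e^{-1/\sqrt{\rho}})$. As $r \rightarrow 0$ outside $E$,
$$ r \sum_{j=0}^{k-1} \log|1 - qe^{rj}| = F_q(rk) + o(1) \qquad \mbox{uniformly for } q \in S, \quad 0 \leq rk \leq L.$$
\end{lemma}

\begin{proof}
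If $\rho$ is small and $r \in E \cap [\rho/2, \rho]$, then $|rk + \log q| \leq 2e^{-1/\sqrt{\rho}}$ for some $q \in S$ and some $k$, necessarily of order $1/\rho$. This confines $r$ to $\mathcal{O}(1/\rho)$ intervals of length $\mathcal{O}(\rho e^{-1/\sqrt{\rho}})$. Summing over $\rho, \rho/2, \rho/4, \dots$ proves the first claim.

For $r \notin E$, the left-hand side is a Riemann sum of $\psi(s) = \log \max\{|1 - qe^s|, \eta\}$. On $[0,L]$ this function has two monotone pieces and values in $[-r^{-1/2}, L]$. The sum differs from $\int_0^{rk} \psi$ by at most $r$ times the total variation, hence by $\mathcal{O}(\sqrt{r})$. Moreover, $\psi \rightarrow \log|1 - qe^s|$ in $L^1[0,L]$ by dominated convergence.
\end{proof}

\subsection{The limiting problem}
Let $S^* = \{a,b\}$ if $be^x > 2$ and $S^* = \{b\}$ otherwise, and put $M = \max_{q \in S^*} F_q$.

\begin{lemma} \label{lem:shape}
The number $x$ is well defined, and $T$ is the unique minimizer of $M$ on $[0,\infty)$, with $M(T) = F_b(T) = -cT < 0$. If $a<b$, then $ae^T<2$ and
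$$ F_a(T) \leq F_b(T), \qquad F_q(T) < F_b(T) \quad \mbox{for } a<q<b.$$
\end{lemma}

\begin{proof}
Each $F_q$ strictly decreases from $F_q(0)=0$ until $t = \log(2/q)$ and then strictly increases. This settles the case $a=b$, so let $a<b$. For $u<v$, the difference $\log|1-v| - \log|1-u|$ has the sign of $u+v-2$. Hence, for $t>0$ and away from the singularities,
\begin{align*}
\partial_t (F_b - F_a) &= \log|1 - be^t| - \log|1 - ae^t| && \mbox{has the sign of } (a+b)e^t - 2,\\
q \, \partial_q F_q &= \log|1 - qe^t| - \log|1-q| && \mbox{has the sign of } q(1+e^t) - 2.
\end{align*}
By the first line, $F_b - F_a$ decreases from $0$ and then increases with limiting slope $\log(b/a)>0$. It therefore has a unique zero $x>0$, is negative on $(0,x)$ and is positive afterwards. As $T \geq x$, we get $F_a(T) \leq F_b(T)$. By the second line, $q \mapsto F_q(t)$ strictly decreases until $q = 2/(1+e^t)$ and then strictly increases. At $t=T$ this gives the strict inequality for $a<q<b$. At $t=x$ it gives
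\begin{equation} \label{eq:x}
a < \frac{2}{1+e^x} < b,
\end{equation}
so that $ae^T = \max\{ae^x, 2a/b\} < 2$. If $be^x \leq 2$, then $M = F_b$, whose minimizer is $\log(2/b) = T$. If $be^x>2$, then $M = F_a$ strictly decreases on $[0,x]$ and $M = F_b$ strictly increases on $[x,\infty)$, so the minimizer is $x=T$.
\end{proof}

\section{Proof of the Theorem}

\begin{proof}
Call a vector $g \neq 0$ \emph{balanced} if $|g(q)| \geq \eta^3 \|g\|$ for all $q \in S^*$. Since $\eta \rightarrow 0$, the vector $\nabla f(x_0)$ is balanced for small $r$. Consider any cycle whose first gradient $g_0$ is balanced, and rescale so that $\|g_0\|=1$. All errors $o(1)$ below are uniform in $g_0$. Since $r \log \eta \rightarrow 0$, Lemma \ref{lem:product} gives, for $rk \leq L$,
\begin{equation} \label{eq:coord}
r \log|g_k(q)| \leq F_q(rk) + o(1) \quad \mbox{for } q \in S, \qquad \mbox{with equality for } q \in S^*.
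\end{equation}

\emph{One cycle.} By \eqref{eq:coord} and Lemmas \ref{lem:restart} and \ref{lem:shape},
$$ M(r(N-1)) - o(1) \leq r \log \|g_{N-1}\| \leq r \log \|g_{\lfloor T/r \rfloor}\| \leq M(T) + o(1).$$
As $T$ is the only minimizer of the continuous function $M$ on $[0,L]$, we obtain
\begin{equation} \label{eq:cycle}
rN = T + o(1) \qquad \mbox{and} \qquad \log \|g_N\| = -(c + o(1)) N,
\end{equation}
where \eqref{eq:factor} was used to pass from $g_{N-1}$ to $g_N$.

\emph{The vector $g_N$ is again balanced.} This is trivial if $a=b$, so let $a<b$. Let $k$ be one of the two neighbors $N$ and $N-2$ of the minimum. Then $rk = T + o(1)$, so \eqref{eq:coord} and Lemma \ref{lem:shape} give $|g_k(q)| = o(|g_k(b)|)$ for $a<q<b$. Thus
\begin{equation} \label{eq:two}
|g_k(a)| + |g_k(b)| \geq (1 - o(1)) \|g_k\|.
\end{equation}
Every coordinate of $g_{N-1}$ is at most $\|g_k\|$ in absolute value. Taking one step forward or backward from $g_{N-1}$ therefore gives
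$$ \frac{|g_N(a)|}{\|g_N\|} \leq |1 - ae^T| + o(1) \qquad \mbox{and} \qquad \frac{|g_{N-2}(b)|}{\|g_{N-2}\|} \leq \frac{1}{be^T - 1} + o(1).$$
We have $|1-ae^T|<1$, so \eqref{eq:two} yields $|g_N(b)| \geq \delta \|g_N\|$ for small $r$, with a constant $\delta = \delta(a,b)>0$. If $a \in S^*$, then $be^T - 1 > 1$, and \eqref{eq:two} likewise yields $|g_{N-2}(a)| \geq \delta \|g_{N-2}\|$ after decreasing $\delta$. By \eqref{eq:factor}, this implies $|g_N(a)| \geq \delta \eta^2 e^{-2L} \|g_N\|$. Hence $g_N$ is balanced for small $r$.

\emph{All cycles.} By induction, \eqref{eq:cycle} holds for every cycle, with the same error bounds. If a cycle ends at step $n$, then $(1+o(1)) \, nr/T$ cycles have been completed and
$$ \log \|\nabla f(x_n)\| = \log \|\nabla f(x_0)\| - (c + o(1)) \, n.$$
For fixed $r$, an unfinished cycle has at most $L/r$ steps and, by \eqref{eq:factor}, changes both sides by a bounded amount. The difference $\log \|x_n\| - \log \|\nabla f(x_n)\|$ is bounded as well. Dividing by $n$ and taking $n$ large proves the Theorem.
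\end{proof}

\subsection{Proof of the Corollary}
\begin{proof}
If $be^x \geq 2$, then $T=x$ and $c = -F_a(x)/x$, as claimed. If $be^x<2$, then $T>x$, so $r/T < r/x$. For $t \geq x$, inequality \eqref{eq:x} gives $be^t - 1 > 1-b$, and hence $|1 - be^s| < |1 - be^t|$ for $0 \leq s < t$. The average $F_b(t)/t$ is therefore strictly increasing for $t \geq x$, and $c = -F_b(T)/T < -F_b(x)/x = -F_a(x)/x$.

If $1/a - 1/b \leq 1/2$, then \eqref{eq:x} gives $e^x < 2/a - 1 \leq 2/b$. Now let $\theta = a/b \leq 1/3$ and $t = \log(2/b)$. The series $\Phi(y) = \sum_{m \geq 1} y^m/m^2$ on $[0,1]$ shows that $\Phi(b) - \Phi(\theta b) \leq \Phi(1) - \Phi(\theta)$. With the classical values $\Phi(1) = \pi^2/6$ and $\Phi(2) = \pi^2/4$,
\begin{align*}
F_b(t) - F_a(t) &= \Phi(b) - \Phi(\theta b) - \Phi(2) + \Phi(2\theta) \\
&\leq -\frac{\pi^2}{12} - \int_{\theta}^{2\theta} \frac{\log(1-z)}{z} \, dz \leq -\frac{\pi^2}{12} + \log 3 \cdot \log 2 < 0.
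\end{align*}
Thus $t<x$, which means $be^x>2$.
\end{proof}

\section{Two examples}

\subsection{A well-conditioned form}
Let $Q = \mbox{diag}(3,4)$, $\tau = 1/6$ and $x_0 = (1,1)$, so that $a=1/2$ and $b=2/3$. Neither coordinate grows while $e^{rk} \leq 3$. For every $r$, each cycle therefore has more than $(\log 3)/r$ steps. Since $x < \log 3$ by \eqref{eq:x}, the density of restarts cannot be $(1+o(1)) \, r/x$, whatever exceptional set is removed. Here $x \approx 0.91$, and the formula of \cite{CS} gives a rate of about $1.76$. The true values are $T = \log 3 \approx 1.10$ and $c \approx 1.49$.

\subsection{Exceptional intervals}
The set $E$ cannot be replaced by a null set. Let $Q = \mbox{diag}(1,2)$, $\tau = 1/8$ and $x_0 = (2,1)$, so that $a = 1/8$ and $b=1/4$. For a large odd integer $j$, consider those $r$ with $|1 - be^{rj}| < e^{-1/r^2}$; they include an open interval around $(\log 4)/j$. The distance from $\log 8$ to $r\mathbb{Z}$ is then $(1/2 + o(1)) \, r$, so the approximation in Lemma \ref{lem:product} still holds for $q=a$.

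Suppose that, after rescaling, a cycle starts with $|g_0(b)| \leq |g_0(a)| = 1$, as the first one does. Both coordinates shrink during the first $j+1$ steps, so $N-1>j$. For $j < k \leq L/r$ we have $|g_k(b)| \leq e^{L^2/r - 1/r^2}$, and hence $r \log \|g_k\| = F_a(rk) + o(1)$. Lemma \ref{lem:restart} gives $rN = \log(2/a) + o(1)$, and again $|g_N(b)| \leq |g_N(a)|$. All cycles therefore have this length, whereas $T < \log(2/a)$.

\section{Comments and Remarks}

\subsection{A bound for all small $r$}
The truncation in the proof of Lemma \ref{lem:product} can only increase the sum. The upper bound in \eqref{eq:coord} therefore holds even if $r \in E$ or $g_0$ is not balanced. By Lemma \ref{lem:restart}, every completed cycle satisfies $r \log (\|g_N\|/\|g_0\|) \leq -cT + o(1)$. Unless the iteration reaches $0$ exactly, each cycle has at most $r^{-1}\log(2/a) + 2$ steps. Hence, with no exceptional set,
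$$ \limsup_{n \rightarrow \infty} \frac1n \log \|x_n\| \leq - \frac{cT}{\log(2/a)} + o(1) \qquad \mbox{as } r \rightarrow 0.$$

\subsection{Ties}
We followed Algorithm 1 of \cite{CS}, which does not restart when $\|g_k\| = \|g_{k-1}\|$; the abstract and the proof in \cite{CS} do restart in that case. For nonzero gradients, Lemma \ref{lem:restart} and its proof remain valid with $\geq$ in place of $>$. The Theorem therefore holds under either convention.

\end{document}
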